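# Selective Search and Stability in Random Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective search can find good moves long before it could prove them good. We ask in which games this is possible. We consider win/loss game trees generated by a branching process on an arbitrary set of positions, and searchers that know the winning probability of each position. Suppose that every non-terminal position has between 2 and $B$ independent, identically distributed successors, and that the depth is at most $D$. We compare search with an observer who sees the whole tree, except that the subtree below each node is hidden with probability $\delta$. No search with $\epsilon/\delta$ expansions beats this observer's failure probability by more than $\epsilon$. We prove a converse: a simple best-first rule comes within $\epsilon$ of the observer after $D\exp(O(\ln^2(B/\delta\epsilon)))$ expansions. Stability under random erasure thus determines the cost of search in these games up to a quasi-polynomial. The squared logarithm is necessary, and it is nearly necessary even for binary trees. The converse fails when one player's moves are all forced.

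## 1 Introduction

Kocsis, Szepesvári and Willemson [11] designed UCT to meet two requirements. A search should rarely err when it is interrupted, and it should eventually find an optimal move. On random trees of branching factor $B$ and depth $D$ they measured a convergence time of about $B^{D/2}$, the size of a minimal proof tree [10]. They also saw signs that less time is needed if a small failure probability is tolerated.

How much less depends on the game. On Pearl's trees with independent leaves at the critical winning probability, even an optimal solver takes exponential time [17, 20]. On other random trees, best-first search outperforms alpha-beta in experiments [12]. Delattre and Fournier [7] ask for the class of games on which Monte-Carlo tree search is efficient, and propose to study this question on average, in models with independent subtrees.

In this paper we ask when *any* search is efficient in such a model. Our answer covers all *sampled games*, in which every non-terminal position has at least two successors, drawn independently from a distribution that depends on the position. The positions and these distributions are otherwise arbitrary. Pearl's trees and the P-games of [11] are examples.

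There is an evident obstacle to fast search. If hiding a tiny random fraction of the subtrees makes the best move unpredictable, then the search must be large. Our main result is that, in sampled games and up to a quasi-polynomial, this is the only obstacle. An observer who misses a small fraction of the subtrees may still see exponentially many nodes, yet a small search decides almost as well. The reason is that both players have choices. With one active player, a single winning line can be both stable and exponentially hard to find.

The upper bound is attained by one parameter-free rule, maximum-influence search (MIS). Unlike UCT, it needs an evaluation function, namely the winning probability of a position under the model. Our results concern win/loss trees without transpositions. They count node expansions, and do not count the cost of obtaining the evaluation function.

Section 2 describes and analyses MIS. Section 3 applies the results to P-games and to games with random stopping, and gives the matching lower bounds. Section 4 concludes.

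## 2 The MIS algorithm

### 2.1 The algorithm

A *branching game* has a measurable set of positions, each of which records the number of moves played. The players alternate. A terminal position specifies the winner. A non-terminal position specifies the distribution of a list of between 1 and $B$ successors, where $B\ge2$. The game tree is grown from the initial position by drawing such a list independently at every node. All plays end within $D$ moves. The tree is drawn before play starts, so the game has no chance moves.

The game is *sampled* if the list of each non-terminal position $s$ consists of $b(s)\ge2$ independent, identically distributed positions.

Let $s_v$ be the position at node $v$. Let $Z_v=1$ if the player who moved into $v$ wins under perfect play, and $Z_v=0$ otherwise. At a non-terminal node, $Z_v=\prod_c(1-Z_c)$, where $c$ runs over the children of $v$. The evaluation function is
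$$F(s)=\mathbb P(Z_v=1\mid s_v=s).$$

We call the children of the root *options*. A search algorithm starts by seeing the options. An *expansion* reveals the children of a node already seen. In the end the algorithm names an option $\hat\imath$, and it *fails* if $\hat\imath$ loses although some option wins. The failure probability is therefore
$$\mathbb E\big[\max_i Z_i\big]-\mathbb E[Z_{\hat\imath}].$$
Let $\mathrm{opt}(N)$ be its infimum over all randomized algorithms that know the model and make at most $N$ expansions. For example, $N$ episodes of UCT use at most $ND$ expansions.

The nodes seen so far form the search tree $T$, and its leaves form the *frontier*. Given the history of the search, the subtrees below the frontier are independent, with laws determined by their positions. Hence $p_v=\mathbb P(Z_v=1\mid T)$ and $q_v=1-p_v$ satisfy $p_v=F(s_v)$ on the frontier and $p_v=\prod_c q_c$ elsewhere.

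From now on, nodes are understood to differ from the root. Let $i(v)$ be the option on the path to $v$. Let $S(v)$ consist of the siblings of the nodes on that path, from depth 2 down to $v$ inclusive. Changing $Z_v$ changes $Z_{i(v)}$ exactly when $Z_w=0$ for all $w\in S(v)$. In this case $v$ is *pivotal*. Given $T$, this has probability
$$\pi_v=\prod_{w\in S(v)}q_w .$$
The *influence* of a frontier node $\ell$ is $\pi_\ell p_\ell q_\ell$, and $\mu(T)$ denotes the largest influence. We write $p_v(T)$ and $\pi_v(T)$ when the tree needs to be named.

MIS always expands a node of largest influence (Figure 1). Like UCT, it descends one path and updates two numbers at each node of that path. An iteration takes $O(BD)$ arithmetic operations and at most $B$ evaluations of $F$.

```
 1: procedure MIS(n)
 2:   initialize(i) for every option i
 3:   repeat n times
 4:     i := an option with the largest mu[i]
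 5:     if mu[i] > 0 then descend(i)
 6:   return an option with the largest p[i]

 7: procedure descend(v)
 8:   if v is on the frontier then
 9:     expand v; initialize(c) for every child c
10:   else descend(a child c with the largest score(c))
11:   p[v]  := product of (1 - p[c]) over the children c
12:   mu[v] := maximum of score(c) over the children c

initialize(c):  p[c] := F(s_c);  mu[c] := p[c] * (1 - p[c])
score(c):       mu[c] * product of (1 - p[w]) over the siblings w of c
```

**Fig. 1.** Maximum-influence search.

Let $\mathrm{err}(n)$ be the failure probability of MIS after $n$ iterations. Once all influences vanish, every $Z_i$ is determined (Lemma 10). Hence $\mathrm{err}(n)=0$ for all large $n$.

### 2.2 Deciding from a partly hidden tree

Fix $\delta\in[0,1)$ and *block* each node independently with probability $\delta$. Let $C$ be the tree of all nodes that have no blocked proper ancestor. The *observer* sees all of $C$ and names an option maximizing $p_i(C)$. We denote its failure probability by $\mathrm{obs}(\delta)$. In particular, $\mathrm{obs}(0)=0$.

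This quantity involves no optimization over search strategies. It is determined by a backward recursion over positions: at a non-terminal node, $p_v(C)$ equals $F(s_v)$ with probability $\delta$, and equals $\prod_c(1-p_c(C))$ otherwise.

The link between the observer and search is
$$M_\delta=\mathbb E\sum_{v\in C}\pi_v(C)^2 .$$
Options have $\pi_i=1$, so $M_\delta\ge1$. Note that $M_0$ is the expected number of pivotal nodes in the game tree.

### 2.3 Theoretical analysis

The main result holds under the following condition. It says that a nearly decided position rarely hinges on a single line of $k$ further moves.

**Assumption 1.** *There are $k\ge1$ and $\gamma\in(0,1/4]$ with the following property. Given $s_v=s$ with $F(s)(1-F(s))<\gamma$, the expected number of nodes $u$ lying $k$ plies below $v$ such that changing $Z_u$ changes $Z_v$ is at most $1/2$.*

The first two theorems do not use this assumption. Theorem 2 compares MIS with every other search. Theorem 3, the central step, compares it with the observer in terms of $M_\delta$. Theorem 4 shows that sampled games satisfy Assumption 1, and Theorem 5 shows that the assumption bounds $M_\delta$ independently of the depth. The auxiliary lemmas are in the appendix.

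**Theorem 2.** *In every branching game, for all $n\ge1$ and $N\ge0$,*
$$\mathrm{err}(n)\le \mathrm{opt}(N)+\frac N4\sqrt{\frac{BD}{n}} .$$

*Proof.* Let $T_t$ be the tree after $t$ iterations, and let $\mu_t=\mu(T_t)$. Each $p_i(T_t)$ is a martingale, so $\mathrm{err}(t)$ is non-increasing. By Lemma 11,
$$\mathrm{err}(n)\le \mathrm{opt}(N)+N\,\mathbb E[\mu_t]\qquad(t<n).$$
It suffices to prove $\sum_t\mathbb E[\mu_t^2]\le BD/16$.

Fix an index $i\le B$ and a depth $j\le D$. Put $Z_i=0$ if option $i$ does not exist. Let $E_t$ be the event that iteration $t+1$ expands a node $v_t$ of depth $j$ with $i(v_t)=i$. Define
$$Y_t=\mathbb I(E_t)\,(-1)^{j-1}\pi_{v_t}(T_t)\,\big(Z_{v_t}-F(s_{v_t})\big).$$
Then $\mathbb E[Y_t\mid T_t]=0$. On $E_t$ we have $\mathbb E[Z_i\mid T_t,Z_{v_t}]=p_i(T_t)+Y_t$. It follows that $\mathbb E[Z_iY_t]=\mathbb E[Y_t^2]$.

If $t<t'$ and both events occur, then $v_t$ and $v_{t'}$ are distinct nodes of equal depth. Given $T_{t'}$, their outcomes are independent, so $\mathbb E[Y_tY_{t'}]=0$. With $V=\sum_t\mathbb E[Y_t^2]$, the Cauchy–Schwarz inequality gives
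$$V=\mathrm{Cov}\Big(Z_i,\sum_tY_t\Big)\le\tfrac12\sqrt V .$$
Thus $V\le1/4$. Since $pq\le1/4$, we also have $\mathbb E[Y_t^2\mid T_t]\ge4\,\mathbb I(E_t)\mu_t^2$. Summing over $i$ and $j$ finishes the proof. ∎

**Theorem 3.** *Consider any branching game. Let $\delta\in[0,1)$, $\epsilon\in(0,1)$ and $M\ge M_\delta$. Then $\mathrm{err}(n)\le\mathrm{obs}(\delta)+\epsilon$ whenever*
$$n\ge D\exp\!\big(30\ln^2(18BM/\epsilon^2)\big).$$

*Proof.* Put
$$x=\frac{\epsilon^2}{18BM},\qquad \lambda=\frac{\ln(4/3)}{\ln(1/x)}\in(0,1),\qquad \eta=x^{2/\lambda}.$$
We analyse an auxiliary search that draws the blocking marks itself. As long as some unblocked non-terminal frontier node has $\pi_\ell\ge\eta$, it expands such a node. Let $T\subseteq C$ be its final tree. We show that $T$ is small and that $p_i(T)$ is close to $p_i(C)$.

*Size of $T$.* At the moment when $v$ is chosen for expansion, the conditional mean of $\pi_v(C)$ is the current value of $\pi_v$, which is at least $\eta$. By Jensen's inequality,
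$$\eta^2\,\mathbb P(v\text{ is expanded})\le\mathbb E\big[\mathbb I(v\in C)\pi_v(C)^2\big].$$
The expected number of expansions is therefore at most $M/\eta^2$.

*A recursion for the remaining variance.* Let $\mathcal G$ be generated by $T$ together with its positions and marks. Below, $p,q,\pi$ without an argument refer to $T$. For $v\in T$, define
$$d_v=\mathrm{Var}\big(p_v(C)\mid\mathcal G\big),\qquad r_v=\mathbb E\big[q_v(C)^2\mid\mathcal G\big]=q_v^2+d_v .$$
Note that $q_v^2\le r_v\le q_v$. Given $\mathcal G$, the variables $q_w(C)$ belonging to disjoint subtrees are independent. Therefore
$$a_v:=\prod_{w\in S(v)}r_w=\mathbb E\big[\pi_v(C)^2\mid\mathcal G\big],$$
and $A=\sum_{v\in T}a_v$ satisfies $\mathbb E[A]\le M$.

For a node $c$ of depth at least 2, let $R_c=\prod_w r_w$ and $Q_c=\prod_wq_w^2$, where $w$ runs over the siblings of $c$. Then $R_c^2\le Q_c\le R_c$. Along the path to $v$, the $R_c$ multiply to $a_v$ and the $Q_c$ multiply to $\pi_v^2$.

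Let $v$ be an expanded node, and put $g(t)=\prod_c(q_c^2+td_c)$, the product being over its children. By independence, $d_v=g(1)-g(0)$. The derivative $g'$ is convex on $[0,1]$, so $d_v\le(g'(0)+g'(1))/2$. That is,
$$d_v\le\sum_c\frac{R_c+Q_c}{2}\,d_c .\tag{1}$$

*Solving the recursion.* Apply (1) repeatedly, starting from the options. Stop on each path at the first node with $R_c\le x$, or else at the frontier.

A stopping node with $R_c\le x$ and parent $v$ contributes at most $x\,a_v$. All such nodes together contribute at most $BxA$.

On every other path, each node has $y=Q_c/R_c\ge R_c>x$. For $y\in[x,1]$ we have $(1+y)/2\le y^\lambda$. Indeed, $y^\lambda$ is concave, and the inequality holds at both endpoints because $x^\lambda=3/4$. Hence $(R_c+Q_c)/2\le R_c^{1-\lambda}Q_c^\lambda$. By Hölder's inequality, these paths contribute at most
$$\sum_\ell d_\ell\,a_\ell^{1-\lambda}\pi_\ell^{2\lambda}\le A^{1-\lambda}\Big(\sum_\ell d_\ell\,\pi_\ell^2\Big)^{\lambda},\tag{2}$$
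where $\ell$ runs over the frontier.

If $\ell$ is blocked or terminal, then $d_\ell=0$. Otherwise $\pi_\ell<\eta$ and $d_\ell\le p_\ell q_\ell$. By Lemma 10,
$$\sum_\ell d_\ell\pi_\ell^2\le\sqrt\eta\sum_\ell\pi_\ell^{3/2}p_\ell q_\ell\le\sqrt\eta\sum_ip_iq_i\le\sqrt\eta\,A,$$
where the last step uses $a_i=1$ for options. So (2) is at most $A\eta^{\lambda/2}=Ax$. Altogether,
$$\mathbb E\sum_i\big(p_i(C)-p_i(T)\big)^2=\mathbb E\sum_id_i\le(B+1)xM\le\epsilon^2/9 .$$

*Conclusion.* It follows that $\mathbb E\max_i|p_i(C)-p_i(T)|\le\epsilon/3$. Naming the best option according to $T$ thus fails with probability at most $\mathrm{obs}(\delta)+\epsilon/3$. Interrupt the auxiliary search after $N=\lceil3M/(\epsilon\eta^2)\rceil\le 4M/(\epsilon\eta^2)$ expansions. Markov's inequality gives $\mathrm{opt}(N)\le\mathrm{obs}(\delta)+2\epsilon/3$.

By Theorem 2, it is now enough that $n\ge9BDM^2/(\epsilon^4\eta^4)$. This follows from the hypothesis, since $9BM^2/\epsilon^4\le x^{-2}\le e^{\ln^2x}$ and $\eta^{-4}\le e^{28\ln^2x}$. ∎

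With $\delta=0$, Theorem 3 says that in every branching game the cost of a reliable decision is at most $D$ times a quasi-polynomial in $B$ and the expected number of pivotal nodes. A proof tree may be exponentially larger. We now bound $M_\delta$ for $\delta>0$.

**Theorem 4.** *Every sampled game satisfies Assumption 1 with $k=2$ and $\gamma=1/(8B^4)$.*

*Proof.* Condition on $s_v=s$, where $s$ is non-terminal, and write $b=b(s)$. Let $K_j(v)$ count the nodes $j$ plies below $v$ whose change changes $Z_v$. Let $H=\mathbb P(Z_c=0)$ for a child $c$, so that $F(s)=H^b$. Since $b\ge2$,
$$\mathbb E[K_1(v)]=bH^{b-1}\le B\sqrt{F(s)} .\tag{3}$$
As $K_2(v)\le BK_1(v)$, we get $\mathbb E[K_2(v)]\le B^2\sqrt{F(s)}$.

We also have $K_2(v)\le\sum_cK_1(c)$. Apply the bound (3) to the children; it is trivial for terminal ones. Since $\mathbb E[F(s_c)]=1-H\le1-F(s)$, Jensen's inequality gives $\mathbb E[K_2(v)]\le B^2\sqrt{1-F(s)}$.

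If $F(s)(1-F(s))<\gamma$, then one of the two bounds is at most $B^2\sqrt{2\gamma}=1/2$. ∎

**Theorem 5.** *Under Assumption 1, $M_\delta\le B^{k+1}/(\gamma\delta)$ for all $\delta\in(0,1)$.*

*Proof.* Here $p,q,\pi$ refer to $C$. Put $f_v=F(s_v)(1-F(s_v))$. The mark of $v$ is independent of $s_v$, of $\pi_v$ and of the event $v\in C$. Blocked nodes of $C$ lie on its frontier. Lemma 10 therefore gives
$$\delta\,\mathbb E\sum_{v\in C}\pi_v^2f_v=\mathbb E\sum_{v\in C\text{ blocked}}\pi_v^2p_vq_v\le\mathbb E\sum_ip_iq_i\le\frac B4 .\tag{4}$$

Let $u\in C$ lie $k$ plies below $v$. Then $\pi_u=\pi_v\pi_{u|v}$, where $\pi_{u|v}\le1$ is the probability, given $C$, that changing $Z_u$ changes $Z_v$. Condition on $s_v$ and on all positions and marks outside the subtree of $v$. This fixes $\pi_v$ and the event $v\in C$.

The conditional mean of $\sum_u\pi_{u|v}$ is at most $1/2$ if $f_v<\gamma$, and at most $B^k$ in any case. So it is at most $1/2+B^kf_v/\gamma$. There are at most $2B^k$ nodes of depth at most $k$. Summing over $v$ and using (4), we obtain
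$$M_\delta\le2B^k+\frac{M_\delta}2+\frac{B^{k+1}}{4\gamma\delta}.$$
The claim follows because $M_\delta$ is finite and $8\gamma\delta\le B$. ∎

We can now state the main result.

**Theorem 6 (Search and stability).** *Consider a branching game satisfying Assumption 1, and let $\delta,\epsilon\in(0,1)$.*

*(a) Every algorithm with at most $\epsilon/\delta$ expansions fails with probability at least $\mathrm{obs}(\delta)-\epsilon$.*

*(b) MIS fails with probability at most $\mathrm{obs}(\delta)+\epsilon$ after any number of iterations*
$$n\ge D\exp\Big(30\ln^2\frac{18B^{k+2}}{\gamma\delta\epsilon^2}\Big).$$

*Both statements hold for every sampled game, with $144B^8/(\delta\epsilon^2)$ inside the logarithm.*

*Proof.* An algorithm with $N$ expansions expands a blocked node with probability at most $N\delta$. Otherwise its run can be reproduced from $C$. The observer's rule is the best one based on $C$, so $\mathrm{obs}(\delta)\le\mathrm{opt}(N)+N\delta$. This proves (a). Part (b) follows from Theorems 3 and 5, and the last statement from Theorem 4. ∎

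MIS does not know $\delta$ or $\epsilon$, so (b) applies along its entire failure curve.

Consider, for instance, a family of sampled games with fixed $B$ and $D\to\infty$. *Vanishing failure probability is achievable with quasi-polynomially many expansions if and only if $\mathrm{obs}(\delta_D)\to0$ for some $\delta_D$ whose inverse is quasi-polynomial in $D$.* To see this, take $\epsilon=1/D$ in both parts. Whenever it is achievable, MIS achieves it.

### 2.4 Related research

Backing up probabilities by products is an old idea, proposed by Pearl and studied by Nau [14]. Rivest [19] and Baum and Smith [2] select leaves by their effect on the root. The closest algorithm to MIS is that of Delattre and Fournier [7], who also assume independent subtrees. Their rule chooses the playout that most reduces the variance of the root. They show that it is optimal step by step but not globally, and leave approximate global optimality open. MIS is a variant of these rules, and our contribution is the analysis. Most-pivotal choices also arise as optimal moves in random-turn games [18].

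Theorem 2 adapts known methods. Lemma 11 is the inequality of O'Donnell, Saks, Schramm and Servedio [15], with subtrees as variables. Blanc, Lange and Tan [4] use that inequality to compare influence-greedy querying of a Boolean function with the optimal strategy. The orthogonality step follows an idea of O'Donnell and Servedio [16]. Lemma 10 is an elementary relative of Boppana's inequalities for read-once formulas [5].

Part (a) of Theorem 6 is a standard observation in the theory of noise sensitivity, for which see [3]. Its converse is false for general Boolean functions: majority is stable but needs linearly many queries. Friedgut's theorem [9] yields a number of queries that is exponential in the total influence. To our knowledge, Theorems 3–5 and the resulting converse for game trees are new.

Martin and Stasiński [13] ask whether the top levels of a random game tree suffice for a good move, and answer this for Galton–Watson trees with independent terminal values. Devroye and Kamoun [8] and Angel, Ray and Spinka [1] study the limiting value of trees with random move values. These results do not bound the cost of selective search. Coquelin and Munos [6] construct trees on which UCT is extremely slow.

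## 3 Applications and examples

### 3.1 P-games

A P-game, in the sense of [11], is played on the $B$-ary tree of depth $D$. The moves carry independent values, with distribution function $G_j$ at depth $j$. The first player wins if the sum along the play exceeds a fixed handicap. We take a position to be the depth and the sum so far, so the search sees the values of the moves it generates. This is a sampled game.

The *tilt* of the game by $u\in\mathbb R$ replaces each $G_j$ by $G_j/(G_j+e^u(1-G_j))$.

**Theorem 7.** *There is an absolute constant $c$ such that the following hold for all $\epsilon\in(0,1)$.*

*(a) Suppose that each $G_j$ has a density that lies in $[1/\rho,\rho]$ on an interval and vanishes outside it. Then, for every handicap, $\mathrm{err}(n)\le\epsilon$ for $n\ge\exp(c\ln^2(BD\rho/\epsilon))$.*

*(b) Suppose that the values are integers in $[-K,K]$, $K\ge1$, with arbitrary distributions, and let $\alpha\in(0,1)$. For all tilts outside a set of Lebesgue measure at most $\alpha$, and for every handicap, $\mathrm{err}(n)\le\epsilon$ for $n\ge\exp(c\ln^2(BDK/(\alpha\epsilon)))$.*

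*Proof.* For a move $e$, let $i(e)$ be the option it leads to or lies below. Define
$$\mathcal I=\sum_e\mathbb E\,\mathrm{Var}\big(Z_{i(e)}\mid\text{all values except that of }e\big).$$
By the Efron–Stein inequality, the variance of a function of independent variables is at most the sum of its expected one-variable conditional variances. We apply it to the values hidden from the observer. Each value is hidden with probability at most $D\delta$, so Lemma 12 gives $\mathrm{obs}(\delta)\le2D\delta\,\mathcal I$. Use Theorem 6 with $\delta=\epsilon/(4D(1+\mathcal I))$ and accuracy $\epsilon/2$. It remains to bound $\mathcal I$ polynomially.

Let $\sigma(t)=1/(1+e^{-t})$. A tilted value can be written as $G_j^{-1}(\sigma(\Lambda_e+u))$, where the $\Lambda_e$ are independent with distribution function $\sigma$. Given the other values, $Z_{i(e)}$ is almost surely the indicator of $\Lambda_e+u>\tau$ for some $\tau\in[-\infty,\infty]$. Its conditional mean is $\sigma(u-\tau)$. Since $\sigma'=\sigma(1-\sigma)$, the derivative of this mean with respect to the shift of $e$ equals the conditional variance. The winning probability is a smooth function of the separate shifts, so the chain rule gives
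$$\mathcal I(u)=\frac{d}{du}\sum_i\mathbb P_u(Z_i=1).\tag{5}$$

In case (a), a tilt $u>0$ raises each value by at most $\rho u/4$. It therefore raises the minimax score of an option by at most $D\rho u/4$. The untilted score is the value of the first move plus an independent variable, so its density is at most $\rho$. By (5), $\mathcal I(0)\le BD\rho^2/4$.

In case (b), equation (5) gives $\int\mathcal I(u)\,du\le B$ for each handicap. There are at most $2KD+2$ inequivalent handicaps. Outside a set of measure $\alpha$, all of them satisfy $\mathcal I(u)\le B(2KD+2)/\alpha$. ∎

Part (a) covers real values drawn uniformly from $[0,127]$ and $[-127,0]$, the ranges used in [11]. For such games, with visible move values, the cost of a reliable decision is asymptotically far below $B^{D/2}$. Part (b) does not certify any particular integer distribution.

### 3.2 Games with random stopping

Take any branching game and $\theta\in(0,1)$. Modify the game by making each newly generated position terminal with probability $\theta$. Such a position is a win for the first player with probability $u$, and a loss otherwise. A given line of play is affected with probability at most $\theta D$.

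**Theorem 8.** *Let $\alpha,\epsilon\in(0,1)$. For all $u\in[0,1]$ outside a set of measure at most $\alpha$, MIS on the modified game, using that game's evaluation function, has $\mathrm{err}(n)\le\epsilon$ for*
$$n\ge D\exp\Big(30\ln^2\frac{18B^2}{\alpha\theta\epsilon^2}\Big).$$

*Proof.* Each $Z_i$ is an increasing function of the results at the stopped nodes. By Russo's formula, the derivative in $u$ of the mean of such a function is the expected number of pivotal variables. Whether a node is stopped is independent of whether it is present and pivotal. Hence
$$\frac d{du}\,\mathbb E_u\sum_iZ_i=\theta M_0(u).$$
It follows that $\int_0^1M_0(u)\,du\le B/\theta$. So $M_0(u)\le B/(\alpha\theta)$ outside a set of measure $\alpha$. Apply Theorem 3 with $\delta=0$. ∎

Thus, for fixed $B$, no branching game remains exponentially hard under a typical perturbation of this kind with $\theta=1/\mathrm{poly}(D)$. The statement concerns the modified game, whose best move may differ from that of the original.

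### 3.3 Hard games

**Theorem 9 (Lower bounds).**

*(a) For every $h\ge1$ there is a branching game with $B=2$ and $D=2h+1$ such that $\mathrm{obs}(\delta)\le D\delta$ and $\mathrm{opt}(N)\ge3/16-2^{1-h}N$.*

*(b) For every $L\ge2$ there is a sampled game with $B=4^L$, $D=2L+1$ and $M_0\le2B^2$ such that $\mathrm{opt}(N)\ge1/5$ for $N\le2^{L^2}/100$.*

*(c) There is $c>0$ such that, for arbitrarily large $M$, some sampled game with $B=2$, $D=O(\ln^2M)$ and $M_0\le M$ has $\mathrm{opt}(N)\ge1/200$ for $N\le\exp(c\ln^2M/\ln\ln M)$.*

Part (a) shows that some hypothesis like Assumption 1 is needed. Since $\mathrm{obs}(\delta)\le\delta M_0/2$ by Lemma 12, part (b) shows that the exponents in Theorems 3 and 6 are optimal up to a constant factor. By (c), they are optimal up to a doubly logarithmic factor even for binary trees.

*Proof.* (a) The root has two options. In each of $h$ further rounds, the second player has one move and the first player has two. Each terminal position is independently a win for the first player with probability $2^{-h}$. If such a position exists, the observer sees one with probability at least $1-D\delta$, and then does not fail.

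An option wins with probability $z=1-(1-2^{-h})^{2^h}\in[1/2,3/4]$. A search with $N$ expansions sees a winning terminal position with probability at most $2^{1-h}N$. If it sees none, its choice wins with conditional probability at most $z$. Some option wins with probability $2z-z^2$, so the search fails with probability at least $z(1-z)-2^{1-h}N$.

(b) Let $m=2^L$. The function $1-(1-y^2)^m-y$ is non-positive at $1/m$ and non-negative at $2/m$. Let $y\in[1/m,2/m]$ be a zero of it. Let $b$ be the least integer with $z:=(1-y^2)^b\le1/2$. Then $2\le b\le m^2$ and $z\ge3/8$.

The root has two options, each with $b$ children. From depth 2 on, nodes of even depth have two children and nodes of odd depth have $m$. Nodes of depth $2L+1$ are terminal, and have $Z=0$ independently with probability $y$. By induction, $\mathbb P(Z_v=0)=y$ at all odd depths from 3 on, and each option wins with probability $z$.

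At depth 2 there are at most $2m^2$ nodes. From there the expected number of pivotal nodes per level is multiplied alternately by $2y\le4/m$ and by at most $m$. Hence
$$M_0\le2+4m^2(4^L-1)/3\le2B^2 .$$

Let $T$ be the complete tree down to depth $2L$. It is deterministic, and deciding from it fails with probability $z(1-z)\ge15/64$. Its frontier nodes have $\pi_\ell\le y^{L-1}$ and $p_\ell=y^2$, so $\mu(T)\le y^{L+1}\le2^{1-L^2}$. Lemma 11 gives the claim.

Part (c) is proved at the end of the appendix. ∎

## 4 Conclusions

In sampled win/loss games with a known evaluation function, the cost of finding a winning move is determined, up to a quasi-polynomial, by the stability of that move under random erasures. One best-first rule attains this cost at every level of accuracy. In every branching game the same rule matches any search with $N$ expansions, up to an error $\epsilon$, after $O(BDN^2/\epsilon^2)$ iterations.

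For fixed $B$, a doubly logarithmic gap in the exponent remains between Theorems 6 and 9. Our proofs rely on the independence of subtrees and on the accuracy of the evaluation function. Whether a similar characterization holds with transpositions, or with an evaluation function learned from playouts, is open.

## A Technical Details

**Lemma 10.** *For every search tree and every option $i$,*
$$\sum_\ell\pi_\ell^{3/2}p_\ell q_\ell\le p_iq_i\le\sum_\ell\pi_\ell\,p_\ell q_\ell ,$$
*where $\ell$ runs over the frontier nodes with $i(\ell)=i$.*

*Proof.* For $a,b\in[0,1]$,
$$ab(1-ab)=\frac{b(1+b)}2\,a(1-a)+\frac{a(1+a)}2\,b(1-b),$$
and $b^{3/2}\le b(1+b)/2\le b$. Let $v$ be an expanded node. For a child $c$, let $P_c$ be the product of $q_w$ over the siblings of $c$. Induction on the number of children gives
$$\sum_cP_c^{3/2}p_cq_c\le p_vq_v\le\sum_cP_c\,p_cq_c .$$
Iterate this from $i$ down to the frontier. ∎

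The next proof is the hybrid argument of [15].

**Lemma 11.** *Let $T$ be the tree built by any search, and let $\mathrm{fail}(T)$ be the failure probability of naming an option that maximizes $p_i(T)$. Then*
$$\mathrm{opt}(N)\ge\mathrm{fail}(T)-N\,\mathbb E[\mu(T)].$$

*Proof.* Take a second algorithm with at most $N$ expansions. Fix its random bits and condition on $T$. The subtrees $\omega_\ell$ below the frontier of $T$ are independent. The algorithm expands distinct frontier nodes $\ell_1,\dots,\ell_r$, with $r\le N$. Each of these is determined by the subtrees of the earlier ones. The answer $\hat\imath$ is determined by $\omega_{\ell_1},\dots,\omega_{\ell_r}$.

Let $\omega'$ be an independent copy of $\omega$. Let $\omega^j$ agree with $\omega$ on $\ell_{j+1},\dots,\ell_r$ and with $\omega'$ elsewhere. Then $(\hat\imath,\omega^0)$ has the law of $(\hat\imath,\omega)$. Moreover, $\omega^r=\omega'$ is independent of $\hat\imath$, so $\mathbb E[Z_{\hat\imath}(\omega^r)]\le\max_ip_i$.

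Condition further on $\omega_{\ell_1},\dots,\omega_{\ell_{j-1}}$, with $r\ge j$. This fixes $\ell_j$. The configuration $\omega^{j-1}$ has the original product law, because each coordinate it takes from $\omega$ is selected before being seen. The configuration $\omega^j$ results from it by resampling coordinate $\ell_j$ independently.

We can have $Z_{\hat\imath}(\omega^{j-1})>Z_{\hat\imath}(\omega^j)$ only if this resampling changes $Z_{i(\ell_j)}$ from 1 to 0. That has probability $\pi_{\ell_j}p_{\ell_j}q_{\ell_j}\le\mu(T)$. Summing over $j$ gives $\mathbb E[Z_{\hat\imath}\mid T]\le\max_ip_i+N\mu(T)$. ∎

**Lemma 12.** $\ \mathrm{obs}(\delta)\le2\,\mathbb E\sum_ip_i(C)q_i(C)\le\delta M_0/2$.

*Proof.* The observer does not fail if $Z_i=\mathbb I(p_i(C)\ge1/2)$ for all $i$. Given $C$, option $i$ violates this with probability $\min(p_i,q_i)\le2p_iq_i$. This proves the first inequality.

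Every frontier node of $C$ is blocked or terminal. By Lemma 10 and the independence of the marks,
$$\mathbb E\sum_ip_iq_i\le\frac\delta4\,\mathbb E\sum_{v\in C}\pi_v(C)\le\frac{\delta M_0}4 .\qquad∎$$

**Proof of Theorem 9(c).** We assign to each layer of identically distributed nodes the parameter $H=\mathbb P(Z_v=0)$. In a binary tree the layer above has parameter $1-H^2$. Two plies therefore apply the map $\Psi(H)=1-(1-H^2)^2$. This increasing map satisfies $H^2\le\Psi(H)\le2H^2$. It fixes $\xi=(\sqrt5-1)/2$, and $\Psi(H)<H$ on $(0,\xi)$.

*Construction.* Let $J$ be large, and put $m=2^J$, $L=\lceil m/J\rceil$ and $y=\Psi^J(1/8)\ge8^{-m}$. For an integer $h$ chosen below, let $\beta=\Psi^{-h}(1/8)\in[1/8,\xi)$.

A *block* is a binary tree with an upper part of $2J$ plies and a lower part of $2h$ plies. Each bottom node is independently either terminal with $Z=0$, with probability $\alpha$, or the top of a new block. Here $\alpha$ is defined by $\alpha+(1-\alpha)y=\beta$. The parameter is then $\beta$ at the bottom of a block, $1/8$ between its two parts, and $y$ at its top.

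The root has two options. Each is the top of a lower part alone, whose non-terminal bottom nodes start the first generation of blocks. After $L$ generations, each new block is replaced by a *coin*. This is a node with two independent terminal children, distributed so that its parameter is $y$. The resulting game is sampled.

Call $2/(1+H)\in[1,2]$ the *gain* of a ply whose lower layer has parameter $H$. Let $\Gamma$ be the product of the gains in a lower part. Increasing $h$ by one multiplies $\Gamma$ by a factor between $2/(1+\xi)>1$ and 4. Take the least $h$ with $\Gamma\ge4/y$. Then $\Gamma\le16/y$, $h=O(m)$ and $D=O(m^2)$.

*Few pivotal nodes.* For a layer, multiply the expected number of pivotal nodes by $H(1-H)$. One ply down, this weighted count is multiplied by the gain, since
$$\frac{2H\cdot H(1-H)}{H^2(1-H^2)}=\frac2{1+H}.$$
Passing from a bottom layer to its non-terminal nodes multiplies it by $y/\beta\le8y$. A whole generation thus multiplies it by at most $4^J\cdot\Gamma\cdot8y\le128m^2$. Within a block it grows by a factor of at most $16m^2/y$.

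Every layer down to the coins has $H(1-H)\ge y/4$, and each coin has two children. Hence
$$M_0\le2^{O(m)}(128m^2)^L\le2^{c_1m}=:M$$
for an absolute constant $c_1$.

*The coins matter.* Let $T$ be obtained by expanding everything except the coins. For a layer, define $z$ and $\kappa=1-z$ by $\mathbb E[p_v(T)q_v(T)]=zH(1-H)$. Equivalently, $\mathbb E[q_v(T)^2]=H^2+\kappa H(1-H)$. Put $t=(1-H)/(1+H)$. By independence, the layer above has
$$\kappa'=\kappa\,\frac{2H+\kappa(1-H)}{1+H}=\kappa(1-zt),\qquad z'=z(1+\kappa t).\tag{6}$$
So $\kappa'\le\kappa$. Since $1+\kappa t\ge(1+t)(1-zt)$, the ratio $z/\kappa$ is multiplied by at least the gain $1+t$.

Coins have $z=1$. Suppose that the coins, or the block tops of some generation, have $z\ge3/4$. The bottom layer containing them then has $z\ge3y/(4\beta)\ge3y/4$. At the top of the lower part, $z/\kappa\ge3\Gamma y/4\ge3$, so $z\ge3/4$ again. This persists through the upper part. By induction, $\kappa\le1/4$ at the top of every lower part, including the options. Therefore
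$$\mathrm{fail}(T)=\mathbb E\big[\min(p_1,p_2)\,(1-\max(p_1,p_2))\big]\ge\big(\mathbb E[p_1q_1]\big)^2\ge\Big(\frac34\cdot\frac7{64}\Big)^2>\frac1{150}.$$

*Each coin has small influence.* At the bottom of an upper part, $w=\kappa+2H$ is at most $1/2$. By (6), two plies higher its value is at most $\kappa(\kappa+2H)+4H^2\le w^2$. So $w\le2^{-2^j}$ after $2j$ plies.

Descending to a layer multiplies $\mathbb E\sum\pi_v(T)$ by $2H$. It multiplies $\mathbb E\sum\pi_v(T)^2$ by $2\,\mathbb E[q_v(T)^2]\le2H\min(1,w)$. Discarding terminal bottom nodes scales both sums equally. Each generation therefore reduces the ratio of the second sum to the first by a factor of at least $\prod_{j<J}2^{2^j}=2^{m-1}$. Consequently,
$$\mathbb E[\mu(T)^2]\le\mathbb E\sum_{\ell\text{ coin}}\pi_\ell(T)^2\le M\,2^{-(m-1)L}.$$

For large $J$, Lemma 11 now gives $\mathrm{opt}(N)\ge1/200$ whenever $N\le2^{m^2/(4J)}$. Since $m=\Theta(\ln M)$ and $J=\Theta(\ln\ln M)$, this is the claim. ∎
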